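# Using Complex Dynamics to Bound Crossings of Inflated Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

An inflated polynomial is the Minkowski sum of a polynomial graph and a disk. We ask how often the boundaries of two inflated polynomials can cross. For degree $p$, Bézout's theorem allows order $p^2$ crossings, and the algebraic curves that carry these boundaries can cross that often. We show that the boundaries themselves cross $\Theta(p)$ times in the worst case, whatever the two radii. The proof turns crossings into attracting fixed points and extends Fatou's count of such points to a family of multivalued maps. As an application, inflated splines with $k$ pieces, free knots and free radius have VC dimension $\Theta(kp)$. This removes a logarithm from the bound of Watkins and Phillips, and for $k=1$ it closes a gap in their proof.

## 1 Introduction

Two distinct polynomials of degree at most $p$ agree at no more than $p$ points. This fact controls the size of their arrangements and the VC dimension of the regions they bound. This paper studies whether it survives when the graphs are thickened.

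**Inflated polynomials.** Watkins and Phillips [13] call the set of points within distance $r$ of a polynomial graph an *inflated polynomial*. In the plane it is bounded by an upper and a lower curve, which we call its *sides*. A side is generally not a polynomial graph, and it may have corners. Crossings between sides arise in two ways from the drone model of [13].

First, let two drones follow polynomial paths, each with its own transmission range. In how many separate regions can both be heard? Each region begins and ends where two sides meet.

Second, suppose we want to learn the region covered by one drone, knowing neither its path nor its range. If two sides can cross only a few times, then only small point sets can be shattered, and few samples suffice.

Sides lie on algebraic curves of degree $O(p)$ [2], so Bézout's theorem gives $O(p^2)$ crossings. We know of no earlier work on whether this can be improved.

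**Results and techniques.** Our main result is that sides cross about as often as polynomials do.

**Theorem 1** *There is an absolute constant $C$ such that two distinct sides of inflated polynomials of degree at most $p$, with arbitrary radii, have at most $Cp$ common points. They can have $2p-2$ common points.*

Between consecutive crossings, two smooth arcs have parallel tangents on some vertical line. For sides, this gives a fixed point of a composition of two maps of the form
$$x\mapsto x+\rho\,\frac{R(x)}{\sqrt{1+R(x)^2}},$$
where $R$ is a polynomial. About half of these fixed points are attracting. For a rational map, Fatou showed that each attracting fixed point attracts the orbit of a critical value, so there are no more such points than critical values.

Our maps have only $O(p)$ critical values, but over $\mathbb C$ they are two-valued. One critical value therefore has infinitely many orbits and could serve many fixed points. The main work is to show that a bounded number of choices of square root determines each orbit we need.

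## 2 Background, Definitions, and Prior Work

**Polynomials and splines.** Throughout, $k,p\ge1$, and all implied constants are absolute. A *$(k,p)$-spline* is a continuous function $S:\mathbb R\to\mathbb R$ that is a polynomial of degree at most $p$ on each of at most $k$ intervals covering $\mathbb R$. The knots are arbitrary. Where the derivatives exist, we write
$$\varphi(t)=\frac{t}{\sqrt{1+t^2}},\qquad w_S=\sqrt{1+S'^2},\qquad \kappa_S=\frac{S''}{w_S^3}=(\varphi\circ S')'.$$
For a polynomial $P$ and a real $c$, every zero of $1+c\kappa_P$ is a root of the nonzero polynomial $(1+P'^2)^3-c^2P''^2$. There are thus $O(p)$ such zeros.

**Sides.** We use a signed radius. For $r\ge0$ let
$$b_{S,r}(a)=\min_{|u|\le1}\Big(S(a+ru)-r\sqrt{1-u^2}\Big),$$
and for $r<0$ take the maximum of the same expression. The inflation of $S$ with radius $r\ge0$ is
$$\{(a,c): b_{S,r}(a)\le c\le b_{S,-r}(a)\}.$$
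The graphs of the continuous functions $b_{S,r}$ are the *sides*. A point $x=a+ru$ at which the extremum is attained is a *foot* of $a$.

A function $h$ has at least $m$ *sign changes* if there are $a_0<\dots<a_m$ with $h(a_{i-1})h(a_i)<0$ for all $i$.

**VC dimension.** A family of sets *shatters* a finite set $Y$ if it cuts out every subset of $Y$. Its *VC dimension* is the largest size of a shattered set.

### 2.1 Offset Curves

We begin with the local structure of a side. The derivative formulas below are the classical ones for parallel curves, and the first claim is the usual exchange argument for a convex cost.

**Lemma 2** *Let $S$ be continuous, and choose a foot $x(a)$ for each $a$. Then $x(a)$ is nondecreasing.*

*Suppose further that $S$ is a $C^1$ spline, and let $Z$ be a finite set containing its knots and the zeros of $1+r\kappa_S$. Then $x=x(a)$ is strictly increasing, and*
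$$a=x+r\varphi(S'(x)),\qquad b_{S,r}(a)=S(x)-r/w_S(x).\tag{1}$$
*Removing at most $|Z|$ points from the $a$-axis leaves open intervals on each of which $x(a)$ is analytic, stays in one component of $\mathbb R\setminus Z$, and satisfies*
$$1+r\kappa_S(x)>0,\qquad b_{S,r}'(a)=S'(x),\qquad b_{S,r}''(a)=\frac{S''(x)}{1+r\kappa_S(x)}.\tag{2}$$

**Proof.** The case $r=0$ is trivial, and the case $r<0$ follows by negating $S$. Let $r>0$ and $g(z)=-\sqrt{r^2-z^2}$, so that a foot of $a$ minimizes $S(x)+g(x-a)$.

Suppose $a<a'$ have feet $x>x'$. The numbers $x-a'$ and $x'-a$ lie strictly between $x'-a'$ and $x-a$, and the two pairs have the same sum. Strict convexity gives
$$g(x-a')+g(x'-a)<g(x-a)+g(x'-a').$$
Exchanging the feet would then improve one of the two minima, which is impossible.

If $S$ is $C^1$, the minimum is interior because $g$ has infinite slope at $\pm r$. Setting the derivative to zero gives (1). In particular $x$ determines $a$, so $x(a)$ is strictly increasing.

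For each $z\in Z$, remove the point $\sup\{a:x(a)<z\}$. On a remaining interval, $x(a)$ stays in one component of $\mathbb R\setminus Z$. There it inverts the analytic map $x+r\varphi(S'(x))$, whose derivative $1+r\kappa_S$ is nonzero. This derivative is positive because $x(a)$ increases. Finally $(S-r/w_S)'=S'\,(1+r\kappa_S)$, which gives (2). □

### 2.2 Earlier Bounds on the VC Dimension

Watkins and Phillips [13] state that univariate inflated polynomials have VC dimension $\Theta(p)$. They deduce the bound $O(kp\log k)$ for splines with $k$ pieces.

Their upper bound rests on the circuit theorem of Goldberg and Jerrum [3]. In the form of [1, Theorem 8.4], it bounds the VC dimension by $4N(t+2)$ when a family has $N$ real *parameters* and membership is decided in $t$ operations. In [13] the dimension of the input is used in place of $N$. Since here $N=p+2$ and $t$ grows at least linearly in $p$, that argument yields $O(p^2)$ at best.

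General bounds for quantified polynomial formulas give $O(p\log p)$; see Nguyen and Nguyen [11] for a recent version. To our knowledge, Section 4 contains the first complete proof of the linear bound.

### 2.3 Tools from Complex Analysis

Counting real solutions through Fatou's theorem is an idea of Khavinson and Świątek [7], developed further by Khavinson and Neumann [6]. They count zeros of harmonic functions by iterating single-valued maps; Lundberg [9] reviews this line of work. We also borrow the standard proof of Fatou's theorem, which extends a linearizing map until it meets an obstruction [10, Section 8].

Besides the theorems of Picard, Montel and Hurwitz, we use the following three results.

**Koenigs' theorem** [10, Theorem 8.2]. Let $f$ be holomorphic near a fixed point $x^*$, with $\lambda=f'(x^*)$ and $0<|\lambda|<1$. Then there is a holomorphic germ $\psi$ with $\psi(0)=x^*$, $\psi'(0)\ne0$ and $f(\psi(\zeta))=\psi(\lambda\zeta)$.

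**The valence inequality** [4, Theorem 5.1]. Let $g$ be holomorphic and zero-free on the disk $|z-z_0|<\delta$, and suppose it takes each value at no more than $m$ points. Then
$$|g'(z_0)|\le 4m\,|g(z_0)|/\delta.$$

**Landau's inequality** [5]. If $g$ is holomorphic on the unit disk and omits $0$ and $1$, then
$$|g'(0)|\le 2|g(0)|\,\big(\big|\log|g(0)|\big|+5\big).$$

## 3 New Crossing Bounds

We first count attracting fixed points. We then reduce crossings to this count, and finish with lower bounds.

### 3.1 Upper Bound on Attracting Fixed Points

**Theorem 3** *Let $R_0,R_1$ be nonconstant real polynomials of degree at most $n$, let $\rho\neq0$ be real, and put $F_j(x)=x+\rho\,\varphi(R_j(x))$. Then $F_1\circ F_0$ has $O(n)$ real fixed points at which its derivative lies in $(0,1)$.*

In this subsection the index $j$ is read modulo 2.

**The two-valued maps.** Consider the Riemann surfaces
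$$\mathcal C_j=\{(z,w)\in\mathbb C^2: w^2=1+R_j(z)^2,\ w\ne0\}$$
and the maps
$$\alpha(z,w)=z,\qquad \beta_j(z,w)=z+\rho R_j(z)/w.$$
For $Y\subset\mathbb C$, let $F_j[Y]=\beta_j(\alpha^{-1}(Y))$ be the set of all values of $F_j$ on $Y$. Let $F[Y]=F_0[Y]\cup F_1[Y]$. Both square roots are real at a real point, so
$$F[\mathbb R]\subset\mathbb R.\tag{3}$$

Let $B_j$ be the set of zeros of $1+R_j^2$, so that $2\le|B_j|\le2n$. Let $D_j$ be the set of critical values of $\beta_j$. Since $d\beta_j/dz=1+\rho R_j'/w^3$, a critical point satisfies $(1+R_j^2)^3=\rho^2R_j'^2$, and its $z$-coordinate determines its $w$-coordinate. Hence $|D_j|\le6n$.

The map $\beta_j$ tends to infinity when $z$ tends to infinity or to a point of $B_j$. It is therefore proper, and so it is a covering map over $\mathbb C\setminus D_j$. Define
$$W=B_0\cup B_1\cup D_0\cup D_1,\qquad V=W\cup F[W]\cup F[F[W]].$$
Both sets are symmetric under complex conjugation, and $|V|\le(1+4+16)\cdot16n=336n$.

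**Linearization.** Let $x^*$ be a real fixed point with derivative $\lambda\in(0,1)$, and put $y^*=F_0(x^*)$. Since $x^*=F_1(y^*)$, at most $2|V|$ fixed points have $x^*\in V$ or $y^*\in V$. We discard these.

Let $\psi_0$ be the Koenigs germ of $F_1\circ F_0$ at $x^*$, and let $\psi_1(\zeta)=F_0(\psi_0(\zeta/\sqrt\lambda))$. Both germs have nonzero derivative at $0$. Lift $\psi_j$ to a germ $\chi_j$ with values in $\mathcal C_j$, using the square root that is positive at $\zeta=0$. Then
$$\alpha(\chi_j(\zeta))=\psi_j(\zeta),\qquad \beta_j(\chi_j(\zeta))=\psi_{j+1}(\sqrt\lambda\,\zeta).$$

Let $|\zeta|<\Delta$ be the largest disk to which both $\chi_j$ extend holomorphically with both $\psi_j$ omitting $V$. By Picard's theorem, $\Delta$ is finite.

On the larger disk $|\zeta|<\Delta/\sqrt\lambda$, the function $\psi_{j+1}(\sqrt\lambda\,\zeta)$ omits $D_j$. Lifting it through $\beta_j$ extends $\chi_j$ to that disk. By maximality of $\Delta$, there must then be an index $j_0$ and a point $\zeta_0$ with $|\zeta_0|=\Delta$ and $\psi_{j_0}(\zeta_0)\in V$.

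For $\operatorname{Re}t>-\frac12$, set $X_j(t)=\chi_j(\zeta_0\lambda^t)$ and $\Psi_j=\alpha\circ X_j$. Then
$$\beta_j(X_j(t))=\Psi_{j+1}(t+\tfrac12),\qquad \Psi_{j_0}(0)\in V,\tag{4}$$
and both $\Psi_j$ omit $V$ when $\operatorname{Re}t>0$.

**Speed and depth.** For $\operatorname{Re}t>0$, define the *speed*
$$\sigma(t)=\max_{j}\ \max_{v\in W}\ \frac{|\Psi_j'(t)|}{|\Psi_j(t)-v|}.$$
It is continuous, periodic in $\operatorname{Im}t$, and tends uniformly to $0$ as $\operatorname{Re}t\to\infty$. The *depth* of the fixed point is
$$\tau=\inf\{u>0:\ \sigma(t)\le\tfrac12\text{ whenever }\operatorname{Re}t\ge u\}.$$
The next lemma says that past this depth, an orbit has no choices left.

**Lemma 4** *Let $\operatorname{Re}t>\tau$.*

*(i) The points $X_j(t)$ and $X_{j+1}(t+\frac12)$ determine $X_j(t+1)$, by a rule that depends only on $j,R_0,R_1,\rho$.*

*(ii) $\sigma(t)\le16/(\operatorname{Re}t-\tau)$.*

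**Proof.** (i) Let $\delta$ be the distance from $\Psi_j(t)$ to $W$. Let $L(u)$ be the length of the path traced by $\Psi_j$ on $[t,t+u]$. The speed bound gives $L'\le(\delta+L)/2$, so
$$L(1)\le(e^{1/2}-1)\delta<\delta.$$
The path thus stays in the open disk of radius $\delta$ about $\Psi_j(t)$. This disk misses $B_j$, so the square root has single-valued branches on it.

The rule is now as follows. By (4), the first coordinate of $X_j(t+1)$ is $\beta_{j+1}(X_{j+1}(t+\frac12))$. The second is obtained by continuing the square root from $X_j(t)$ along the straight segment to that point.

(ii) We claim that on the disk $|\zeta|<\Delta\lambda^\tau$, the function $\psi_j$ takes each value at no more than four points. Suppose five points share a value. By the open mapping theorem we may assume that none of them is $0$.

Given $\psi_j(\zeta)$, there are two possibilities for $\chi_j(\zeta)$, and then two for $\chi_{j+1}(\sqrt\lambda\,\zeta)$. So two of the five points, say $\zeta\neq\zeta'$, give the same pair. Repeated use of (i) yields $\psi_j(\lambda^m\zeta)=\psi_j(\lambda^m\zeta')$ for all integers $m\ge0$. This contradicts injectivity near $0$ and proves the claim.

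Now put $\zeta=\zeta_0\lambda^t$ and $u=\operatorname{Re}t-\tau$. For $v\in W$, apply the valence inequality to $\psi_j-v$ on the disk of radius $|\zeta|(\lambda^{-u}-1)$ about $\zeta$. Since $|\Psi_j'(t)|=\log(1/\lambda)\,|\zeta\psi_j'(\zeta)|$, we obtain
$$\sigma(t)\le\frac{16\log(1/\lambda)}{\lambda^{-u}-1}\le\frac{16}{u}.\qquad\square$$

It remains to bound the depth. We show that at large depth, $F_1\circ F_0$ would resemble a fractional power on a wide annulus centered almost on the real axis. A fractional power takes nonreal values on the negative axis, which (3) forbids.

**Lemma 5** *There is an absolute integer $K$ such that $\tau<K$ always holds.*

**Proof.** Otherwise there is a sequence of examples with $\tau\to\infty$. All the data, including $n$, may vary along this sequence. We discard finitely many of its members whenever needed.

By continuity and periodicity, the speed equals $\frac12$ at some $t_0$ with $\operatorname{Re}t_0=\tau$. The two indices play symmetric roles, so assume the maximum is attained for $j=0$ and $v\in W$. Put
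$$c=\Psi_0(t_0)-v,\qquad E(\omega)=v+ce^{\omega}.$$
Define the holomorphic function $\ell$ by $E(\ell(t))=\Psi_0(t_0+t)$ and $\ell(0)=0$. By Lemma 4(ii),
$$|\ell'(0)|=\tfrac12,\qquad |\ell'(t)|\le\min\{\tfrac12,\,16/t\}\quad\text{for real }t>0.\tag{5}$$

*Step 1: a wide annulus misses $V$.* For $v'\in V\setminus\{v\}$, the function
$$g(z)=\frac{\Psi_0(t_0+\tau z)-v}{v'-v}$$
omits $0$ and $1$ on the unit disk, and $|g'(0)/g(0)|=\tau/2$. Landau's inequality gives
$$\Big|\log\frac{|v'-v|}{|c|}\Big|\ge H:=\frac\tau4-5.\tag{6}$$
So $E$ omits $V$ on the strip $\Sigma=\{|\operatorname{Re}\omega|<H\}$, and $H\to\infty$.

*Step 2: the inverse map is nearly affine in the coordinate $\omega$.* Since $\Sigma$ is simply connected and $E$ omits $D_1$ there, we can lift $E$ to a map $Y_1:\Sigma\to\mathcal C_1$ with
$$\beta_1\circ Y_1=E,\qquad Y_1(\ell(1))=X_1(t_0+\tfrac12).$$
The function $\alpha\circ Y_1$ omits $W\cup F[W]$, since otherwise $E$ would meet $V$. We can therefore lift again, to $Y_0:\Sigma\to\mathcal C_0$ with
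$$\beta_0\circ Y_0=\alpha\circ Y_1,\qquad Y_0(\ell(1))=X_0(t_0).$$
In the same way $\alpha\circ Y_0$ omits $W$, and in particular $v$. Hence $\alpha\circ Y_0=E\circ G$ for a holomorphic function $G$ on $\Sigma$ with $G(\ell(1))=0$. By construction,
$$E(\omega)\in F_1\big[F_0[\{E(G(\omega))\}]\big]\qquad(\omega\in\Sigma).\tag{7}$$
By (4) and uniqueness of path lifting,
$$G(\ell(t+1))=\ell(t),\qquad \ell'(t)=G'(\ell(t+1))\,\ell'(t+1)\tag{8}$$
for every real $t\ge0$ such that $\ell([1,t+1])\subset\Sigma$.

On any disk of radius $1$ in $\Sigma$, the map $E$ is injective. By (7), $e^G$ takes each value at no more than four points of such a disk. The valence inequality gives $|G'|\le16$ for $|\operatorname{Re}\omega|\le H-1$.

Since $G(\ell(1))=0$ and $|\ell(1)|\le\frac12$, Montel's theorem lets us pass to a subsequence along which $G$ converges locally uniformly to an entire function. The limit has bounded derivative. Thus $G'$ converges locally uniformly to a constant $\gamma$.

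*Step 3: $\gamma$ is real and greater than $1$.* For a fixed positive integer $m$, we have $|\ell|\le m/2$ on $[0,m]$, and (8) gives
$$\ell'(0)=\ell'(m)\prod_{i=1}^mG'(\ell(i)).$$
Passing to the limit and using (5), we get $\frac12\le\frac{16}{m}|\gamma|^m$. Taking $m=33$ shows that $|\gamma|>1$.

Fix $\gamma_0$ with $1<\gamma_0<|\gamma|$, and let $M=1+\frac12\sum_{i\ge0}\gamma_0^{-i}$. We may assume that $H>M$ and that $|G'|\ge\gamma_0$ on $|\omega|\le M$. As long as $|\ell|\le M$ on $[0,t]$, (5) and (8) give
$$|\ell'(u)|\le\tfrac12\gamma_0^{-\lfloor u\rfloor}\qquad(0\le u\le t),$$
and hence $|\ell(t)|\le M-1$. So $\ell(t)$ never leaves this disk, and it converges as $t\to\infty$ to a point $\omega^*$ with $|\omega^*|\le M$. We have $E(\omega^*)=x^*$ and $G(\omega^*)=\omega^*$.

Because $\psi_0'(0)\ne0$, the derivative $\ell'(t)$ is asymptotic to a nonzero multiple of $\lambda^t$. Then (8) gives $G'(\omega^*)=1/\lambda$. Thus $\gamma$ is a limit of positive real numbers, and $\gamma>1$.

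*Step 4: a real point has a nonreal image.* Since $x^*$ is real,
$$|v-\bar v|\le2|x^*-v|\le2e^M|c|.$$
Also $\bar v\in V$. For large $H$, (6) therefore forces $|v-\bar v|\le e^{-H}|c|$. As $|x^*-v|\ge e^{-M}|c|$, the real point $x'=v+\bar v-x^*$ satisfies
$$\frac{x'-v}{x^*-v}=-1+\frac{\bar v-v}{x^*-v}\longrightarrow-1.$$
We can thus write $x'=E(\omega^*+\eta)$ with $\eta\to i\pi$.

The functions $z\mapsto G(\omega^*+z)-\omega^*$ converge locally uniformly to $z\mapsto\gamma z$. By Hurwitz's theorem there are points $\eta'\to i\pi/\gamma$ with $G(\omega^*+\eta')=\omega^*+\eta$. Put $x''=E(\omega^*+\eta')$. By (7) we have $x''\in F_1[F_0[\{x'\}]]$, so $x''$ is real by (3). However,
$$\frac{x''-x^*}{x'-x^*}=\frac{e^{\eta'}-1}{e^{\eta}-1}\longrightarrow\frac{1-e^{i\pi/\gamma}}{2}.$$
The left side is real, and the limit is not, because $0<\pi/\gamma<\pi$. This is a contradiction. □

**Proof of Theorem 3.** To each fixed point that was not discarded, associate the index $j_0$ and the orbit
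$$\xi_m=X_{j_0+m}(m/2),\qquad m=0,1,2,\dots$$
These determine the fixed point, since $\alpha(\xi_m)\to x^*$ along the indices with $j_0+m$ even.

By (4), $\alpha(\xi_0)\in V$, and each $\xi_m$ leaves at most two choices for $\xi_{m+1}$. By Lemmas 4(i) and 5, the pair $(\xi_m,\xi_{m+1})$ determines $\xi_{m+2}$ once $m\ge2K$. So the orbit is determined by $j_0,\xi_0,\dots,\xi_{2K+1}$. Including the discarded points, there are at most
$$2|V|+2\cdot|V|\cdot2^{2K+2}=O(n)$$
fixed points. □

### 3.2 Upper Bound on Crossings

We treat splines directly, since this costs little extra.

**Theorem 6** *For any $(k,p)$-splines $S,T$ and any real $r,s$, the function $h=b_{S,r}-b_{T,s}$ has $O(kp)$ sign changes.*

**Proof.** *General position.* A finite sequence of strict signs survives small changes of $r,s$ and locally uniformly small changes of $S,T$. We use this freedom several times.

Replace each spline near its knots by cubic Hermite interpolants. This makes it $C^1$, with at most $2k$ pieces of degree at most $\max\{p,3\}$. Add a small multiple of $x^2$ so that every piece has degree at least $2$. Perturb $r$ so that $\rho=r-s\ne0$.

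For a piece $P$ of $S$ and a piece $Q$ of $T$, consider the real solutions of
$$P'(x)=Q'(y),\qquad y=x+\rho\,\varphi(P'(x)),\tag{9}$$
and put
$$\mu=(1+\rho\kappa_P(x))(1-\rho\kappa_Q(y)).$$
We claim that after a small horizontal translation of $T$, no solution has $\mu=1$.

To see this, let $\Gamma=P'(x)-Q'(y)$ and $\Lambda=x+\rho\varphi(P'(x))-y$. After translating by $\delta$, the solutions correspond to the points where $\Gamma=0$ and $\Lambda=\delta$. The set $\Gamma=0$ is a smooth curve away from the finitely many points with $P''(x)=Q''(y)=0$. On this curve, the Jacobian determinant of $(\Gamma,\Lambda)$ is
$$-P''+Q''(1+\rho\kappa_P)=w_P^3\,(1-\mu)/\rho.$$
So $\mu=1$ only at critical points of $\Lambda$ on the curve. By Sard's theorem, almost every $\delta$ works for all pairs of pieces at once.

*Subdivision.* Apply Lemma 2 to $b_{S,r}$, including in $Z$ the zeros of $1+\rho\kappa_S$. Apply it to $b_{T,s}$, including the zeros of $1-\rho\kappa_T$. Together these cut the $a$-axis into $O(kp)$ open intervals. Write $x=x(a)$ and $y=y(a)$ for the two feet. On each interval, $h$ is analytic, the feet lie in fixed pieces $P$ and $Q$, and $\mu$ has constant sign.

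*Zeros of $h'$.* Suppose $h'(a)=0$. Then $P'(x)=Q'(y)$ by (2), and (1) shows that (9) holds. Take $R_0=P'$ and $R_1=-Q'$ in Theorem 3. Then $F_0(x)=y$ and $F_1(y)=x$, so $x$ is a fixed point of $F_1\circ F_0$ with derivative $\mu$. Moreover, (2) gives
$$h''(a)=w_P^3\left(\frac{\kappa_P}{1+r\kappa_P}-\frac{\kappa_Q}{1+s\kappa_Q}\right)=\frac{w_P^3\,(\mu-1)}{\rho\,(1+r\kappa_P)(1+s\kappa_Q)}.$$
Both $1+r\kappa_P$ and $1+s\kappa_Q$ are positive, and $\mu\neq1$. Hence the zeros of $h'$ are simple, and $\mu-1$ alternates in sign at consecutive zeros within an interval.

Consider $N\ge2$ consecutive zeros in one interval. One of them has $\mu>1$, so $\mu$ is positive on the whole interval. Therefore at least $(N-1)/2$ of them have $\mu\in(0,1)$.

*Counting.* Both feet increase with $a$, so only $O(k)$ pairs $(P,Q)$ occur. Different values of $a$ have different feet $x$. By Theorem 3, each pair accounts for $O(p)$ zeros with $\mu\in(0,1)$, summed over all intervals.

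It follows that $h'$ has $O(kp)$ zeros in total. The continuous function $h$ thus consists of $O(kp)$ monotone pieces, and has $O(kp)$ sign changes. □

**Proof of the upper bound in Theorem 1.** Let $h=b_{P,r}-b_{Q,s}$ for polynomials $P,Q$. This function is semialgebraic, so its zero set is finite or contains an interval.

Suppose it has $N<\infty$ zeros. Choose a point just to the right of each. At least half of these points give $h$ the same sign, say positive. For small $\varepsilon>0$, the function $h-\varepsilon=b_{P-\varepsilon,r}-b_{Q,s}$ then has at least $N-1$ sign changes. Theorem 6 gives $N=O(p)$.

Suppose instead that $h$ vanishes on an interval. We show that the two sides coincide. By Lemma 2, equations (9) hold with $\rho=r-s$ for all $x$ in some interval. If $\rho=0$, then $x=y$, and (1) gives $P=Q$.

If $\rho\ne0$ and $P'$ is nonconstant, continue the identity
$$P'(z)=Q'\big(z+\rho\varphi(P'(z))\big)$$
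analytically along a path tending to a zero of $1+P'^2$. The left side stays bounded while the argument of $Q'$ tends to infinity. So $Q'$ is constant, and then so is $P'$, a contradiction.

In the remaining case $P'$ is constant, and by (9) so is $Q'$. The sides are then lines that share a segment, so they coincide. □

### 3.3 Lower Bound on Crossings via Small Radii

**Theorem 7** *For every $p\ge2$ there are polynomials $P,Q$ of degree $p$ and radii $r,s>0$ such that $b_{P,r}-b_{Q,s}$ has at least $2p-2$ sign changes.*

**Proof.** Choose $P$ so that $P'$ has $p-1$ simple real zeros. For $\theta$ slightly larger than $1$, the function $\theta-w_P$ has $2p-2$ sign changes. For fixed $a$, the definition of a side gives $b_{P,r}(a)=P(a)-rw_P(a)+O(r^2)$ as $r\to0$, with a constant depending on $P$ and $a$. Taking $Q=P-\theta\varepsilon$, we get
$$\frac{b_{P,2\varepsilon}(a)-b_{Q,\varepsilon}(a)}{\varepsilon}\longrightarrow\theta-w_P(a)\qquad(\varepsilon\to0^+).$$
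All $2p-2$ sign changes persist for small $\varepsilon$. □

This completes the proof of Theorem 1.

**Comment on tightness.** The radii in Theorem 7 must differ when $p\ge3$. Suppose $r>0$ and $b_{P,r}-b_{Q,r}$ alternates in sign at $a_0<\dots<a_m$. At each $a_i$, take a foot $x_i$ of whichever side is lower. Then $(P-Q)(x_i)$ has the same sign as the difference of the sides. Each $x_i$ is also a foot for $\min\{P,Q\}$, so the $x_i$ are in order by Lemma 2. Hence $m\le p$. This short argument does not apply to unequal radii, or to an upper side against a lower one.

The linear bound also fails for the full parallel curve parametrized by (1), which includes arcs hidden inside the inflated polynomial. Let $T_p$ be the Chebyshev polynomial, and take $P(x)=\sqrt\delta\,T_p(x/\delta)$ with $r=1$ and $\delta$ small. For $|x|\le\delta$, the parallel curve has height in $[-2,2]$. At the $p$ zeros of $P$, its abscissa is alternately close to $1$ and $-1$. The polynomial $Q(a)=3T_p(2a)$ takes the values $\pm3$ alternately at $p+1$ points of $[-\frac12,\frac12]$. So the parallel curve crosses the graph of $Q$ at least $p(p-1)$ times.

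## 4 Application in Learning Trajectories

Few crossings imply small VC dimension. Because Theorem 6 handles a whole spline at once, we avoid the logarithm incurred by taking a union of its pieces.

**Theorem 8** *The family of all inflated $(k,p)$-splines, with arbitrary knots and radius, has VC dimension $\Theta(kp)$. In particular, inflated univariate polynomials of degree at most $p$ have VC dimension $\Theta(p)$.*

**Proof.** Let $m=O(kp)$ be the bound of Theorem 6. Consider the sets $\{(a,c):c\ge b_{S,r}(a)\}$, and suppose they shatter $m+2$ points. The points must have distinct abscissas, so we can order them from left to right. Take one side that cuts out the odd-numbered points and another that cuts out the even-numbered ones. Their difference has $m+1$ sign changes, which is impossible.

These sets therefore have VC dimension at most $\nu=m+1$. The same holds for the sets lying below sides. An inflated spline is an intersection of one set of each kind. By Sauer's lemma [12], inflated splines cut out at most $(eN/\nu)^{2\nu}$ subsets of any $N\ge\nu$ points. For $N=10\nu$ this is less than $2^N$.

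The lower bound is the interpolation argument of [13]. Place knots at $p,2p,\dots,(k-1)p$. A spline with these knots can take any prescribed values in $\{0,1\}$ at $0,1,\dots,kp$. With a small enough radius, the inflations of these splines shatter the $kp+1$ points $(i,0)$. □

Combining this with the uniform convergence bound of [8] gives the sample size for the second scenario of the introduction.

**Corollary 9** *For any distribution of labeled points in the plane, $O\big(\frac1{\varepsilon^2}(kp+\log\frac1\delta)\big)$ independent samples suffice, with probability at least $1-\delta$, to estimate within $\varepsilon$ the classification error of every inflated $(k,p)$-spline of every radius.*

## 5 Conclusion & Discussion

Inflating polynomial graphs changes their worst-case number of crossings by only a constant factor. The degrees of the offset curves do not explain this. The bound comes from the small number of critical values of the maps that generate them.

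**The constant.** Lemma 5 is proved by compactness, so we have not obtained a numerical value for $C$. Theorem 7 shows that $C\ge2$. The exact maximum number of crossings remains open.

**Other settings.** The two polynomials must be graphs over the same axis, since $y=2T_p(x)$ and $x=2T_p(y)$ already cross $p^2$ times. Our proof also relies on one complex variable. It does not determine how many components the intersection of two inflated polynomial surfaces can have.

## A Additional Implications

**Overlap of two inflated polynomials.** The first scenario of the introduction has a linear answer as well.

**Corollary 10** *The intersection of two inflated polynomials of degree at most $p$ has $O(p)$ connected components.*

**Proof.** Let the radii be $r,s\ge0$. The intersection projects onto the set where $b_{P,r}\le b_{Q,-s}$ and $b_{Q,s}\le b_{P,-r}$. By Theorem 1, this set is a union of $O(p)$ closed intervals. Over each of them, the intersection is the region between two continuous graphs, which is connected. □

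**Arrangements and dual VC dimension.** The *dual VC dimension* of a family is the largest $m$ for which some $m$ members realize all $2^m$ patterns of membership.

**Corollary 11** *The sides of $m$ inflated polynomials of degree at most $p$ form an arrangement with $O(pm^2)$ vertices, edges and faces. The dual VC dimension of inflated polynomials is $(1+o(1))\log_2p$ as $p\to\infty$.*

**Proof.** The first claim follows from Theorem 1 and Euler's formula. Membership is constant on each cell of the arrangement, so realizing all patterns requires $2^m=O(pm^2)$. This gives the upper bound in the second claim.

Conversely, suppose $2^m\le p+1$. Interpolation gives $m$ polynomials whose values at $2^m$ distinct abscissas $a_i$ run through all of $\{0,1\}^m$. With a small radius, their inflations realize every pattern on the points $(a_i,0)$. □
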